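# A Near-Quadratic Barrier for Linear Swap Regret in Multiplayer Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollatos and Marchesi (2026) obtain $O(n^2M^4\log T)$ linear swap regret in self-play for $n$-player perfect-recall games with at most $M$ terminal sequences per player. We show that no bound polynomial in $n$ and $\log T$ can lower the exponent of $M$ below $2$. We construct games with $O(\log^7M)$ players in which, at any prescribed horizon $T\le M^2/40$, some player has regret $\Omega(T/\log^{11}M)$ with probability at least $9/10$. This holds for every procedure that learns the game from exact full-information feedback, even a randomized and centralized one. At inverse-polylogarithmic accuracy, these games require $\widetilde\Theta(M^2)$ rounds for a linear correlated equilibrium, while $\widetilde O(M)$ rounds suffice for an extensive-form correlated equilibrium. The exponent $2$ is attained when players observe one another's strategies exactly. When they observe only their own feedback, we improve the upper bound to $O(n^2M^3\log T)$.

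## 1 Introduction

Learning in a fixed game can be much faster than learning against an adversary. In perfect-recall extensive-form games (EFGs), self-play admits logarithmic regret against trigger deviations, which define extensive-form correlated equilibrium (EFCE; Anagnostides et al., 2023). Pollatos and Marchesi (2026) extend this rate to all linear deviations, which define linear correlated equilibrium (LCE; Farina and Pipis, 2023). Their algorithm, ORBITS, has regret $O(n^2M^4\log T)$, where $M$ bounds each player's number of terminal sequences.

The power of $M$ determines when the acceleration begins. An adversarial learner already guarantees $O(M\sqrt T)$ (Anagnostides et al., 2026a), which becomes nontrivial after about $M^2$ rounds. Adversarial lower bounds do not tell us whether self-play can do better. In a fixed game, the players choose the profiles that generate their feedback, and they can repeat useful profiles as often as they wish.

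> **Q1:** *How small can $a$ be in a self-play bound $\mathrm{poly}(n,\log T)\,M^a$ on linear swap regret?*

A linear deviation may consult the recommendation at an information set that play never reaches (Zhang et al., 2024). A trigger deviation cannot. Since both classes admit logarithmic regret, the dependence on $T$ shows no cost for this extra power.

> **Q2:** *Can an LCE take polynomially more rounds to learn than an EFCE, whatever dynamics the players use?*

We show that $a\ge2$ and answer Q2 affirmatively.

**Theorem 1 (Main results).** *Consider perfect-recall EFGs with utilities in $[-1,1]$, at most $M$ terminal sequences per player, and exact full-information feedback.*

*(i) For every sufficiently large $M$, there is a game tree with $O(\log^7M)$ players with the following property. For every $T\le M^2/40$ and every randomized centralized procedure, some fixed choice of real chance probabilities, not given to the procedure, yields*
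$$
\sum_p\mathrm{LinReg}_p(T)=\Omega\!\left(\frac{T}{\log^4M}\right),\qquad
\max_p\mathrm{LinReg}_p(T)=\Omega\!\left(\frac{T}{\log^{11}M}\right)
$$
*with probability at least $9/10$.*

*(ii) If the players know $T$ and all strategy polytopes, and observe one another's strategies exactly, each can have regret $O(nM^2\log(T+1))$.*

*(iii) With a suitable step size, ORBITS has regret $O(n^2M^3\log(T+1))$.*

Part (i) is the main contribution. Taking $T=\lfloor M^2/40\rfloor$, it excludes every bound $\mathrm{poly}(n,\log T)M^aT^b$ with $a+2b<2$. It also holds when the procedure may output any distribution in place of the empirical one. The hard trees have quasi-polynomial size in $M$, and the result does not cover a constant number of players. Part (ii) is a standard cutting-plane argument, included to show tightness, with no claim about running time.

**Technical overview.** The game hides a chain of $\Theta(M^2)$ passwords, although each player has only $O(M)$ slots in which to enter them. Slots are therefore reused. A separate information set lets a player select a *context*, and one linear deviation reads that context and fills the slots with the corresponding passwords. This deviation is profitable at every profile that does not exhibit the last password, so repeating earlier profiles does not help.

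The same deviation must also push the players through the contexts in order. We place the contexts at the leaves of a binary tree. The deviation always moves right slowly, and for a small secret set of players it moves left quickly. Until that set is known, the average drift is to the left. Once it is disclosed, the game can treat those players separately, and the drift of everyone else is to the right.

Finally, exact feedback exposes arbitrarily small signals, so a fully mixed profile could reveal distant passwords. We add small Gaussian perturbations to the chance probabilities, with covariance proportional to the second-moment matrix of the hidden signal. The perturbations are drawn once, before play begins.

| Reference | Setting | Linear swap regret |
|---|---|---|
| Blum and Mansour (2007) | Normal form; adversarial | $O(\sqrt{MT\log M})$ |
| Anagnostides et al. (2026a) | EFGs; adversarial | $O(M\sqrt T)$ |
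| Pollatos and Marchesi (2026) | EFGs; own feedback | $O(n^2M^4\log T)$ |
| **This work** | EFGs; own feedback | $O(n^2M^3\log T)$ |
| **This work** | EFGs; observed strategies | $O(nM^2\log T)$ |
| **This work** | EFGs; any procedure; $n=O(\log^7M)$ | $\widetilde\Omega(M^2)$ at $T=\Theta(M^2)$ |

## 2 Further Related Work

**Adversarial lower bounds.** Anagnostides et al. (2026a, Thm. 1.2) prove an $\Omega(d\sqrt T)$ lower bound in dimension $d$, for $T=\Omega(d^4)$, on the product of an $\ell_1$ ball and a cube. This is the closest earlier result. We borrow its idea of using one factor as a context for deviations in the other. Its losses come from an adversary, whereas ours must come from a single multi-affine game.

**Lower bounds in fixed games.** For zero-sum matrix games, Daskalakis et al. (2011) give a constant regret lower bound, and Tsuchiya (2026) gives one logarithmic in the number of actions. Hadiji et al. (2023) study first-order queries in such games. The bounds of Hart and Nisan (2018) for correlated equilibria concern payoff queries at pure profiles. Anagnostides et al. (2026b) prove exponential query bounds for correlated equilibria of polynomial support in concave games, where deviations may be nonlinear. We know of no earlier unconditional self-play lower bound for linear swap regret that is superlinear in $M$.

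**Techniques.** Instances that disclose one secret per query are standard in oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Our divergence calculation follows the approach to adaptive sensing of Arias-Castro et al. (2013). Theorem 1(ii) is a center-of-gravity version of ellipsoid against hope (Papadimitriou and Roughgarden, 2008; Farina and Pipis, 2024). Theorem 1(iii) uses a treeplex analogue of the Markov-chain perturbation bound of O'Cinneide (1993).

## 3 Preliminaries

**Regret and equilibrium.** Player $p$ has a sequence-form polytope $Q_p$ and a multi-affine expected utility $U_p$. Let $\Phi_p$ be the set of affine self-maps of $Q_p$. For a distribution $\mu$ over profiles, define
$$
\mathrm{gap}_p(\mu)=\max_{\phi_p\in\Phi_p}\mathbb E_{x\sim\mu}\bigl[U_p(\phi_p(x_p),x_{-p})-U_p(x)\bigr]\ge0 .
$$
The distribution is an $\varepsilon$-LCE if every gap is at most $\varepsilon$. If $\mu$ is the empirical distribution of $x^1,\dots,x^T$, then $\mathrm{LinReg}_p(T)=T\,\mathrm{gap}_p(\mu)$.

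**Centralized procedures.** A *procedure* knows the game tree, its information sets, and its leaf utilities, but not its chance probabilities. In round $t$ it selects a profile $x^t$ and receives the exact affine functions $U_p(\cdot,x^t_{-p})$ for all $p$. After $T$ rounds it outputs a distribution $\mu$. It may use randomness and unlimited computation. This includes all uncoupled dynamics in the model of Pollatos and Marchesi (2026).

**Players who move once.** In our games, each player moves at most once along any play. Perfect recall then holds, and $Q_p$ is a product of simplices, one for each information set.

## 4 Game Construction

**Parameters and players.** Fix a large integer $h$ and set
$$
N=2^h,\quad L=N^2-1,\quad \theta=\tfrac1{32},\quad \delta=\frac\theta h,\quad \alpha=\frac{\delta^2}4,\quad \rho=\frac{\delta^3}4,\quad k=\frac{320h}{\delta^5}.
$$
There are $n=2hk=\Theta(h^7)$ players, divided into groups $G_1,\dots,G_{2h}$ of size $k$. The first $h$ groups are *outer* and the rest are *inner*.

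A *stage* is an integer $s=iN+j$ with $0\le i,j<N$. For $s\ge1$, let $2^e$ be the largest power of two dividing $s$, and put $G(s)=G_{2h-e}$. If $j=0$, this group is outer, and we call $s$ an outer stage with *slot* $c(s)=i$. Otherwise the group and the stage are inner, and $c(s)=j$.

A member of $G_d$ has one information set with actions $\{0,1\}$ for each slot in $\{c(s):G(s)=G_d\}$. An outer player's slot serves one stage, and an inner player's slot serves $N$ stages.

Each inner player also has an information set $\star$. Its actions are the $2N-1$ nodes of a complete binary tree of depth $h$, whose leaves are numbered $0,\dots,N-1$ from left to right. Every player has fewer than $3N$ terminal sequences.

**Secrets.** Draw the following independently:

- a uniform *password* $z_s\in\{0,1\}^{G(s)}$ for each stage $s\ge1$;
- a bit $\beta_v(p)$ with mean $\delta$ for each internal node $v$ and inner player $p$.

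Let $r(v)$ be the leftmost leaf under the right child of $v$. This is a bijection from internal nodes to $\{1,\dots,N-1\}$. The *secret* $\sigma_s$ is $(z_s,\beta_v)$ if $s=r(v)N$, and is $z_s$ otherwise.

Write $v_0,\dots,v_h$ for the path from the root to leaf $i$. Let $\mathcal L_i$ and $\mathcal R_i$ be the nodes at which it turns left and right. Then
$$
v\in\mathcal R_i\ \Rightarrow\ r(v)\le i,\qquad v\in\mathcal L_i\ \Rightarrow\ r(v)\ge i+1. \tag{1}
$$
For an inner player $p$, define a potential with values in $[0,1]$:
$$
\Psi_{i,p}(y)=\begin{cases}
1-(h-l)\delta&\text{if }y=v_l,\\
\beta_v(p)&\text{if $y$ is in the left subtree of some }v\in\mathcal R_i,\\
0&\text{otherwise.}
\end{cases}
$$
By (1), it depends only on $\sigma_1,\dots,\sigma_{iN}$.

**Gates and channels.** For $u\in\{0,1\}^k$, let $f_s(u)$ be the fraction of coordinates on which $u$ agrees with $z_s$. For an internal node $v$ and an inner group $G_d$, define the *gates*
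$$
g_s(u)=\min\{1,\max\{0,8f_s(u)-5\}\},\qquad
g_{v,d}(u)=\mathbf 1\Bigl[\tfrac1k\textstyle\sum_{p\in G_d}u_p(\delta-\beta_v(p))>\rho\Bigr].
$$
The first detects knowledge of $z_s$, and the second detects knowledge of $\beta_v$. Their *keys* are $s$ and $r(v)N$, respectively.

A *channel* with gate $g$ and message $\kappa\in[0,1]$ is a chance move. On input $u$, it accepts with bit $1$ with probability $\kappa g(u)$, accepts with bit $0$ with probability $(1-\kappa)g(u)$, and otherwise rejects.

**The search.** Chance first selects a uniform *target* player $p$. Only the target can receive nonzero utility. Given messages $\kappa_0,\dots,\kappa_L$, the following binary search may then be run.

1. Set $s=0$ and draw a bit $b$ with mean $\kappa_0$.
2. For $d=1,\dots,2h$:
   - Put $s'=s+2^{2h-d}$. Each member of $G_d\setminus\{p\}$ moves at slot $c(s')$.
   - Feed the answers to a channel with gate $g_{s'}$ and message $\kappa_{s'}$. If $p\in G_d$, use $0$ as its answer.
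   - If the channel accepts, replace $s$ by $s'$ and $b$ by the channel's bit.

Given that the search ends at $s$, the bit $b$ has mean $\kappa_s$. If $s<L$, then stage $s+1$ was tested and rejected, at the lowest zero digit of $s$. Likewise, if the first $h$ steps end at $iN$ with $i<N-1$, then stage $(i+1)N$ was tested and rejected.

**Utilities.** Chance selects one of three modes uniformly. Unspecified utilities are zero, and a moving player learns only which information set it is at.

1. *Password.* Use $\kappa_s=z_{s+1}(p)$ when $s<L$ and $p\in G(s+1)$, and $\kappa_s=0$ otherwise. Run the search. If it ends at $s<L$ and $p\in G(s+1)$, then $p$ moves at slot $c(s+1)$ and receives $\rho$ if its action is $b$.
2. *Steering*, for inner targets only. The target first selects $y$ at $\star$. Run the search with $\kappa_s=\Psi_{\lfloor s/N\rfloor,p}(y)$. If it ends at $s<L$ and $p\in G(s+1)$, then $p$ receives $b$.
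3. *Audit*, for outer targets only. Run the first $h$ steps with zero messages, ending at $iN$. Choose a uniform internal node $v$ on the path to $i$ and a uniform inner group $G_d$. Continue only if $v\in\mathcal L_i$ and $p\in G((i+1)N)$. Each $q\in G_d$ selects $y_q$ at $\star$. Feed $(\mathbf 1[y_q=v])_q$ to a channel with gate $g_{v,d}$ and message $z_{(i+1)N}(p)$. If it accepts, $p$ moves at slot $i+1$ and receives $1$ if its action equals the channel's bit.

Search channels are indexed by the mode, $p$, $s'$, and, in steering mode, $y$. The remaining channels are indexed by $(p,i,v,d)$. For large $h$ there are at most $4nN^3$ channels.

**Proposition 2 (Structure of the channels).**

*(i) The channels on any play read disjoint groups, and none reads the target's answer as an input bit.*

*(ii) For a channel with key $s$, the gate depends only on $\sigma_s$, and the message depends only on secrets of index at most $s+1$.*

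*(iii) On each fixed input, a gate is nonzero with probability at most $N^{-10}$.*

*Proof.* Part (i) holds by construction, and (ii) follows from (1). Hoeffding's inequality gives $\Pr[f_s(u)>5/8]\le e^{-k/32}$. The sum $\sum_pu_p\beta_v(p)$ has mean at most $k\delta$. By the Chernoff lower-tail bound, it falls more than $k\rho$ below its mean with probability at most $e^{-k\rho^2/(2\delta)}=e^{-10h}$. ∎

We call the game just described *clean*. A game on the same tree is *admissible* if, for every channel and input, each accepting probability is within $4/N$ of its clean value, and all other chance moves are unchanged.

## 5 Regret Analysis

We first show that a small equilibrium gap requires the last password. We then show that a procedure cannot find that password early.

### 5.1 One deviation for all rounds

Define $\phi_p\in\Phi_p$ as follows. An outer player enters $z_s(p)$ at each slot $c(s)$. An inner player who is recommended leaf $i$ at $\star$ enters $z_{iN+j}(p)$ at each slot $j$. If its recommendation is an internal node, it enters $0$.

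At $\star$, an inner player replaces its recommendation $y$ by the root with probability $\rho$. If $y$ is internal, it also moves to the left child with probability $\beta_y(p)/2$ and to the right child with probability $\alpha$. With the remaining probability it keeps $y$. These maps are affine, since each reads at most one information set.

Write
$$
\Gamma(x)=\sum_p\bigl[U_p(\phi_p(x_p),x_{-p})-U_p(x)\bigr].
$$
Let $\bar g(x)$ be the expectation of $g_L$ on the answers of $G(L)$ at slot $c(L)$ under $x$. Let $e_i(p)$ indicate that $\beta_v(p)=1$ for some $v\in\mathcal R_i$. The secrets are *typical* if, for every leaf $i$, the average of $e_i(p)$ over each inner group is at most $2\theta$.

**Lemma 3 (Persistent gain).** *For large $h$, typical secrets, every admissible game, and every profile $x$,*
$$
6h\,\Gamma(x)\ge\frac\rho8\bigl(1-\bar g(x)\bigr)-\frac\rho{32}.
$$

*Proof sketch.* A search that stops early identifies a group with an incorrect password. An outer group gains by correcting it. In an inner group, players in the proper context gain in password mode, and the others gain in steering mode. Steering can fail only if the profile is correlated with some $\beta_v$, and then the audit covers the loss. Appendix A gives the full proof.

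### 5.2 Hiding the passwords from exact feedback

A *port* $\omega$ is a channel together with one of its two accepting outcomes. Its clean probability has the form $\kappa_\omega g_\omega(\sigma_s,u)$. Here $s$ is its key, $\kappa_\omega\in[0,1]$, and we display the dependence of the gate on the secret.

Let $\nu_s$ be the law of $\sigma_s$. For every port and every possible value $\sigma'$ of its secret, draw an independent standard Gaussian $\xi_\omega(\sigma')$. Replace the port's probability by
$$
P_\omega(u)=\frac1N+\Bigl(1-\frac4N\Bigr)\kappa_\omega g_\omega(\sigma_s,u)+\zeta_\omega(u),\qquad
\zeta_\omega(u)=\sum_{\sigma'}\sqrt{N^7\nu_s(\sigma')}\,g_\omega(\sigma',u)\,\xi_\omega(\sigma'). \tag{2}
$$

**Lemma 4 (Hiding).** *Fix a procedure that runs for $T\le N^2-3$ rounds. With probability $1-o(1)$ as $h\to\infty$, uniformly over procedures, the secrets are typical, (2) defines an admissible game, and the output satisfies $\mathbb E_{x\sim\mu}\bar g(x)\le1/4$.*

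*Proof sketch.* The noise is small because gates rarely open. Nevertheless, along any direction chosen independently of a secret, the noise variance is at least $N^7$ times the mean squared signal. The feedback is therefore close in distribution to an experiment that discloses one secret per round. Appendix B gives the full proof.

### 5.3 The lower bound

**Theorem 5 (Lower bound for arbitrary outputs).** *For large $h$ and every procedure running for $T\le N^2-3$ rounds, there is a fixed admissible game in which, with probability at least $9/10$, the output satisfies*
$$
\sum_p\mathrm{gap}_p(\mu)\ge\frac{\rho}{96h}.
$$

*Proof.* On the event of Lemma 4, Lemma 3 gives $6h\,\mathbb E_\mu\Gamma\ge3\rho/32-\rho/32=\rho/16$. The sum of the gaps is at least $\mathbb E_\mu\Gamma$. By averaging, some fixed choice of secrets and noise gives this event probability at least $9/10$ over the procedure's coins. ∎

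**Parameter choice and regret.** Given $M$, choose $h$ with $3N\le M<6N$. For large $M$ we have $M^2/40\le N^2-3$. Since $\rho/h=\Theta(h^{-4})$ and $n=\Theta(h^7)$, applying Theorem 5 to the empirical distribution proves Theorem 1(i).

**Corollary 6 (LCE versus EFCE).** *On this game tree, let $\varepsilon=\rho/(100hn)=\Theta(\log^{-11}M)$. Finding an $\varepsilon$-LCE with probability at least $2/3$ takes $\widetilde\Theta(M^2)$ rounds in the worst case. Uncoupled dynamics reach an $\varepsilon$-EFCE in $\widetilde O(M)$ rounds.*

*Proof.* Theorem 5 gives the lower bound. Anagnostides et al. (2026a, Thm. 1.1) obtain $O(d\sqrt T)$ linear swap regret on any $d$-dimensional convex body with bounded losses. Thus $O(M^2/\varepsilon^2)$ rounds suffice for an LCE.

For a player who moves once, a trigger deviation changes one action at one information set. Running the algorithm of Blum and Mansour (2007) at each information set therefore gives trigger regret $O(\sqrt{MT\log M})$. ∎

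### 5.4 Upper bounds

Appendix C proves Theorem 1(ii). For part (iii), we use the notation of Pollatos and Marchesi (2026). Let $P$ be a treeplex with $m$ terminal-sequence coordinates, and let $\mathcal Z$ be the set of nonnegative matrices preserving its affine hull. Each positive $A\in\mathcal Z$ has a unique fixed point $s_A\in P$. The distance $\|x-x'\|_P$ is the largest difference in value under an affine function $P\to[0,1]$. The log-barrier divergence is
$$
D_R(B,A)=\sum_{a,b}\Bigl(\frac{B_{ab}}{A_{ab}}-1-\log\frac{B_{ab}}{A_{ab}}\Bigr).
$$

**Theorem 7 (Sharp treeplex stability).** *All positive $A,B\in\mathcal Z$ satisfy*
$$
\|s_B-s_A\|_P^2\le64m^2D_R(B,A).
$$
*For every $m\ge5$, some treeplex requires a constant of at least $(m-4)^2/4800$ in place of $64m^2$.*

*Proof sketch.* Along the line $s_B-ts_A$, the treeplex norm has at most $2m$ linear pieces. One piece near $t=1$ is long compared with the entrywise perturbation. On that piece, nonexpansiveness forces the norm to be at most $1-t$. Appendix D gives the full proof and the example.

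Theorem 4 of Pollatos and Marchesi (2026) states that, given a stability constant $C_*$ and $\gamma^2\ge128n^2C_*$, ORBITS without reset has total regret at most $\gamma nM^2\log(T+1)+4n/\gamma+2n$. They use $C_*=200M^4$. Taking $C_*=64M^2$ and $\gamma=91nM$ proves Theorem 1(iii).

## 6 Conclusion

With polylogarithmically many players, linear swap regret can remain nearly linear for $\Theta(M^2)$ rounds, whatever dynamics are used. At the corresponding accuracy, adversarial learners already use a nearly optimal number of rounds, and an LCE is polynomially harder to learn than an EFCE.

For bounds polynomial in $n$ and $\log T$, the optimal exponent of $M$ is $2$ when strategies are observed. With own feedback alone it lies in $[2,3]$, and we have not determined it. By Theorem 7, a better uniform stability constant for the same barrier cannot close that gap. Whether a constant number of players suffices for the lower bound is also open.

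## A Proof of the Persistent-Gain Bound

### A.1 Drift of the potential

Fix a leaf $i$. Let $D_p(y)$ be the expected increase in $\Psi_{i,p}$ when $\phi_p$ is applied to the recommendation $y$. We claim that
$$
D_p(y)\ge\rho\bigl(\mathbf 1[y\ne i]-\theta-e_i(p)\bigr)-\frac\delta2\sum_{v\in\mathcal L_i}\mathbf 1[y=v]\bigl(\delta-\beta_v(p)\bigr). \tag{3}
$$
The root has potential $1-\theta$, so the move to the root always contributes at least $-\rho\theta$. There are four cases.

- If $y=i$, no other move is possible.
- If $y$ is off the path, the potential is constant on its subtree and is at most $e_i(p)$. Hence $D_p(y)\ge\rho(1-\theta-e_i(p))$.
- If $y\in\mathcal R_i$, the right move contributes $\alpha\delta=\rho$. A left move occurs only when $\beta_y(p)=1$, and it then reaches potential $1$.
- If $y\in\mathcal L_i$, the right move contributes at least $-\alpha$. The left move contributes $\beta_y(p)\delta/2=2\alpha-\frac\delta2(\delta-\beta_y(p))$. Since $\alpha\ge\rho$, (3) follows.

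### A.2 Proof of Lemma 3

Both $\Gamma$ and $\bar g$ are multi-affine, so it suffices to consider a pure profile $a$.

Let $\pi$ be the law of the final stage of a clean, full-length search that reads every player's answer in $a$, including the target's. Then $\pi(L)\le\bar g(a)$. Replacing one answer by $0$ affects a single step and changes its acceptance probability by at most $8/k$. Thus the law for a given target is within total variation $8/k$ of $\pi$. That law does not depend on the target's strategy.

For each mode $r\in\{1,2,3\}$, let $\gamma_{p,r}(s)\in[-1,1]$ be the target's gain from $\phi_p$ in the clean game when the search ends at $s$. In audit mode it depends only on $\lfloor s/N\rfloor$. Put $\Gamma_r(s)=\frac1k\sum_p\gamma_{p,r}(s)$.

An admissible channel is within total variation $8/N$ of the clean one, and a play uses at most $2h$ channels. Given the target and mode, a gain therefore changes by at most $32h/N$. Since $3n/k=6h$,
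$$
6h\,\Gamma(a)\ge\mathbb E_{s\sim\pi}\bigl[\Gamma_1(s)+\Gamma_2(s)+\Gamma_3(s)\bigr]-6h\Bigl(\frac{16}k+\frac{32h}N\Bigr).
$$
For large $h$, the error term is at most $\rho/32$. All three gains vanish at $s=L$. It remains to bound their sum below by $\rho/8$ when $s<L$ and $\pi(s)>0$.

Put $i=\lfloor s/N\rfloor$. A stage can be rejected only if its group's agreement with the password is below $3/4$. This applies to $s+1$ and, when $i<N-1$, to $(i+1)N$.

Let $H$ count the pairs $(v,d)$ with $v\in\mathcal L_i$ and $d>h$ whose gate $g_{v,d}$ opens on the answers in $a$. Each pair is audited with probability $1/h^2$. On such an audit, the deviations correct every wrong bit of the password for $(i+1)N$. Hence
$$
\Gamma_3(s)\ge\frac H{4h^2}. \tag{4}
$$
For $i=N-1$, both sides are zero.

If $s+1$ is outer, then $\Gamma_1(s)\ge\rho/4$ and $\Gamma_2(s)=0$, which suffices.

If $s+1$ is inner, let $\eta$ be the fraction of $G(s+1)$ whose action $y_p$ at $\star$ is not leaf $i$. Every other member enters the correct password bit after deviating. Therefore
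$$
\Gamma_1(s)\ge\rho\bigl(\tfrac14-\eta\bigr). \tag{5}
$$
Now average (3) over $G(s+1)$. For each $v\in\mathcal L_i$, the average of $\mathbf 1[y_p=v](\delta-\beta_v(p))$ is at most $\rho$ if the corresponding gate is closed, and at most $\delta$ in any case. Typicality gives
$$
\Gamma_2(s)\ge\rho(\eta-3\theta)-\frac\delta2(h\rho+\delta H)=\rho\bigl(\eta-\tfrac72\theta\bigr)-\frac{\theta^2H}{2h^2}. \tag{6}
$$
Adding (4), (5), and (6) gives at least $\rho(\frac14-\frac7{64})\ge\rho/8$. ∎

## B Proof of the Hiding Lemma

**The game is admissible.** By Proposition 2(iii), each $\zeta_\omega(u)$ is a centered Gaussian of variance at most $N^{-3}$. There are at most $8nN^3$ ports and $2^k$ inputs. Thus all noise terms satisfy $|\zeta_\omega(u)|<1/N$, except with probability
$$
16nN^3\,2^k e^{-N/2}=o(1).
$$
On this event, a channel's two accepting probabilities are positive, sum to at most $1$, and lie within $4/N$ of their clean values.

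Also, $\mathbb E\,e_i(p)\le h\delta=\theta$. By Hoeffding's inequality, the secrets fail to be typical with probability at most $Nhe^{-2k\theta^2}=o(1)$.

**Feedback reduces to linear measurements.** The *reading* of a port at a profile $x$ is $\mathbb E\,P_\omega(u)$, where the input $u$ is drawn according to $x$. By Proposition 2(i), the probability of any sequence of chance outcomes, given the target's action, factors over its channels. Hence the feedback is a known polynomial in the readings and $\sigma_1$. The latter determines the initial message.

We use this polynomial to define feedback even when (2) is not a valid probability. On such inputs we extend the procedure arbitrarily.

For a port with key $s$, let $\mathbf e_{\sigma_s}$ be the coordinate vector of the true secret, and set
$$
Y_\omega=\xi_\omega+S_\omega,\qquad S_\omega=\frac{(1-4/N)\kappa_\omega}{\sqrt{N^7\nu_s(\sigma_s)}}\,\mathbf e_{\sigma_s}.
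$$
Its reading equals $1/N+\langle q_\omega(x),Y_\omega\rangle$, where
$$
q_\omega(x)_{\sigma'}=\sqrt{N^7\nu_s(\sigma')}\;\mathbb E\,g_\omega(\sigma',u).
$$
The vector $q_\omega(x)$ is a known function of $x$.

**Two experiments.** In the *real* experiment, we first disclose $\sigma_1$. After the procedure selects $x^t$, we disclose the following.

- (a) For each port with key greater than $t$, take the component of $q_\omega(x^t)$ orthogonal to that port's earlier query vectors. If it is nonzero, normalize it to a unit vector $\mathbf v$ and disclose $\langle\mathbf v,Y_\omega\rangle$.
- (b) Disclose $\sigma_{t+1}$. For each port with key $t$, disclose $\Pi Y_\omega$, where $\Pi$ projects onto the orthogonal complement of the directions already measured.

These disclosures determine every reading, so they suffice to run the procedure.

Condition on its coins, all secrets, and the earlier disclosures. Each direction is then fixed, and the unmeasured components of the vectors $\xi_\omega$ remain independent standard Gaussians. A scalar in (a) thus has law $\mathcal N(\langle\mathbf v,S_\omega\rangle,1)$, and a vector in (b) has law $\mathcal N(\Pi S_\omega,\Pi)$.

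The *ideal* experiment uses the same conditional laws, except that each scalar in (a) is $\mathcal N(0,1)$. By Proposition 2(ii), step (b) in round $t$ involves only $\sigma_1,\dots,\sigma_{t+1}$. By induction, the ideal history before round $t$, including the coins, is independent of $(\sigma_s)_{s>t}$.

In particular, each direction in (a) is independent of the secret at its port's key. Therefore
$$
\mathbb E_{\rm ideal}\langle\mathbf v,S_\omega\rangle^2
\le\mathbb E_{\rm ideal}\sum_{\sigma'}\nu_s(\sigma')\frac{\mathbf v(\sigma')^2}{N^7\nu_s(\sigma')}=N^{-7}.
$$
Apply the chain rule to the joint law of coins, secrets, and disclosures:
$$
D_{\rm KL}({\rm ideal}\,\|\,{\rm real})\le\tfrac12\cdot8nN^3\cdot T\cdot N^{-7}\le\frac{4n}{N^2}.
$$
By Pinsker's inequality, the two experiments are within total variation $o(1)$.

Since $T+1<L$, the ideal output is independent of $z_L$. Proposition 2(iii) and Markov's inequality give
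$$
\Pr_{\rm ideal}\bigl[\mathbb E_\mu\bar g>1/4\bigr]\le4N^{-10}.
$$
The real probability is therefore $o(1)$, which proves Lemma 4. ∎

**Rational games.** Suppose the procedure plays rational profiles and receives feedback rounded to any finite number of bits that it requests. Then the hard game can be taken rational.

Indeed, given the secrets, the parameters $\sqrt{N^7\nu_s(\sigma')}\,Y_\omega(\sigma')$ have a density. Each feedback coordinate is a polynomial in these parameters, and there are only countably many possible requests. Almost surely, every nonconstant such polynomial avoids all rounding boundaries. The transcript is then locally constant in the parameters. Rounding the parameters finely enough preserves both the transcript and admissibility with probability $1-o(1)$, so the averaging in Theorem 5 still applies.

## C The Upper Bound with Observed Strategies

We may assume that $T\ge2$ and that some player has more than one strategy. The convex body $\Phi=\prod_p\Phi_p$ has dimension $q\le nM^2$. Put $\mathcal K_1=\Phi$ and $J=\lceil3q\log T\rceil$.

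At step $t\le J$, the players play a canonical fixed point $x^t$ of the centroid of $\mathcal K_t$. They then spend one round sharing feedback. Each plays a public interior point plus a small public multiple of its gradient, in intrinsic coordinates. Everyone now knows the affine function
$$
F_t(\phi)=\sum_p\bigl[U_p(\phi_p(x^t_p),x^t_{-p})-U_p(x^t)\bigr]\in[-2n,2n].
$$
If $F_t\equiv0$, they repeat $x^t$ for the remaining rounds at no further regret. Otherwise they set $\mathcal K_{t+1}=\mathcal K_t\cap\{F_t\ge0\}$.

The function $F_t$ vanishes at the centroid. A halfspace bounded by a hyperplane through the centroid retains at most a $1-1/e$ fraction of a convex body's volume (Grünbaum, 1960). Hence $\operatorname{vol}\mathcal K_{J+1}<T^{-q}\operatorname{vol}\Phi$.

If some $\phi$ had $F_t(\phi)\ge4n/T$ for every $t$, then $\mathcal K_{J+1}$ would contain $\phi+(\Phi-\phi)/T$, contradicting this volume bound. The minimax theorem therefore gives a probability vector $\lambda$ with
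$$
\max_{\phi\in\Phi}\sum_t\lambda_tF_t(\phi)\le\frac{4n}T .
$$
The same bound holds for each player separately, by giving the others the identity deviation.

In the remaining $T'$ rounds, the players repeat each $x^t$ a number of times within $1$ of $\lambda_tT'$. For each player, the first phase costs at most $4J$, rounding costs at most $2J$, and the weighted repetition costs at most $4n$. If the horizon ends during the first phase, the bound $4J$ already applies. This proves Theorem 1(ii). ∎

## D Sharp Fixed-Point Stability on Treeplexes

### D.1 Upper bound

We use the following facts from Pollatos and Marchesi (2026, Prop. 2 and its proof, and Sec. 5.3). Let $\mathcal N(P)$ be the set of nonnegative $\ell$ with $\ell^\top x=1$ on $P$, and put $\|z\|_X=\max_{\ell\in\mathcal N(P)}\ell^\top|z|$.

- This norm is built from the $m$ coordinate absolute values by sums and maxima over disjoint blocks.
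- Every matrix in $\mathcal Z$ is nonexpansive in this norm.
- The set $\mathcal Z$ contains a matrix $s^0w^\top$ with $s^0\in P$ and $w\in\mathcal N(P)$.
- Every nonnegative affine function on $P$ has a nonnegative coefficient vector.

Apply the last fact to an affine function $P\to[0,1]$ and to its complement. The two coefficient vectors sum to an element of $\mathcal N(P)$. It follows that $\|x-x'\|_P\le\frac12\|x-x'\|_X$.

Assume $A\ne B$. Put $\tau=\max_{a,b}|\log(B_{ab}/A_{ab})|$ and fix $\tau'>\tau$. Let $z_t=s_B-ts_A$. The convex function $t\mapsto\|z_t\|_X$ has at most $2m$ linear pieces, because piece counts of convex functions are subadditive under sums and maxima. It is therefore affine on some interval
$$
[t_0,t_1]\subseteq[e^{-4m\tau'},1]\qquad\text{with}\qquad t_1/t_0\ge e^{2\tau'}.
$$

Choose a dual unit vector $f$ attaining the norm at an interior point of this interval. Then $f^\top z_t=\|z_t\|_X$ throughout the interval. Nonexpansiveness gives
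$$
f^\top(I-C)z_t\ge0\qquad(C\in\mathcal Z,\ t\in[t_0,t_1]). \tag{7}
$$
Set $a=f^\top(I-A)s_B$ and $b=-f^\top(I-B)s_A$. The left side of (7) equals $a$ for $C=A$ and $tb$ for $C=B$. In particular, $a,b\ge0$.

The matrix $(B-e^{-\tau}A)/(1-e^{-\tau})$ belongs to $\mathcal Z$, as does the matrix obtained by exchanging $A$ and $B$. Applying (7) to these two matrices gives
$$
t_0b\ge e^{-\tau}a\ge e^{-2\tau}t_1b .
$$
Since $t_1/t_0>e^{2\tau}$, we obtain $a=b=0$.

Because $A>0$, we can write $A=\epsilon s^0w^\top+(1-\epsilon)C$ with $\epsilon>0$ and $C\in\mathcal Z$. For $t\in[t_0,t_1]$, the equality $a=0$ gives
$$
\|z_t\|_X=f^\top Az_t\le\epsilon(1-t)+(1-\epsilon)\|z_t\|_X .
$$
Thus $\|z_t\|_X\le1-t$, and $\|s_B-s_A\|_X\le2(1-t)\le8m\tau'$. Letting $\tau'\downarrow\tau$ yields $\|s_B-s_A\|_P\le4m\tau$.

If $D_R(B,A)\ge1/16$, the claimed bound follows from $\|s_B-s_A\|_P\le1$. Otherwise every entry ratio $u$ lies in $[1/2,2]$, where $(\log u)^2\le4(u-1-\log u)$. Then $\tau^2\le4D_R(B,A)$, which proves the bound.

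### D.2 A matching example

Let $r=m-3$. Use nonnegative coordinates $x_0,\dots,x_r,y,y'$ subject to
$$
\sum_{j=0}^rx_j=1,\qquad y+y'=\sum_{j=1}^rx_j .
$$
This is the treeplex of a player who either stops or continues to two information sets, one with $r$ actions and one with two.

For small $\epsilon,\lambda>0$, define a matrix in $\mathcal Z$ by
$$
\begin{aligned}
\hat x_0&=(1-\lambda2^{-r})x_0+\lambda x_r,\\
\hat x_1&=(1-\epsilon-\lambda)x_1+\epsilon(y+y')+\lambda2^{-r}x_0,\\
\hat x_j&=(1-\epsilon-\lambda)x_j+\lambda x_{j-1}\qquad(2\le j\le r),\\
\hat y=\hat y'&=\tfrac12\textstyle\sum_{j=1}^r\hat x_j .
\end{aligned}
$$
Its unique fixed point in the treeplex satisfies $x_j=x_1(\lambda/(\lambda+\epsilon))^{j-1}$ for $j\ge1$, and $x_0=2^rx_r$.

For $\epsilon=\lambda$, we have $x_0=2x_1$ and hence $x_0>1/2$. For $\epsilon=\lambda(1+t)$ with $t=4/(r-1)$, Bernoulli's inequality gives $x_0\le\frac23x_1$ and hence $x_0\le2/5$. The two fixed points are at distance at least $1/10$.

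Mix both matrices with a common vanishing multiple of $s^0w^\top$ to make them positive. By uniqueness, their fixed points converge to those above. Then let $\lambda\to0$. Six entry ratios tend to $1+t$ and all others tend to $1$, so the divergence tends to
$$
6\bigl(t-\log(1+t)\bigr)\le3t^2=\frac{48}{(m-4)^2}.
$$
Any valid stability constant is therefore at least $(m-4)^2/4800$. This completes the proof of Theorem 7. ∎
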